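# On the Sharp Factor of Three for Tracking with Short Messages in Fixed Undirected Active–Passive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy $n$ active and passive agents lose when they track the average of $m$ time-varying inputs with short messages instead of flooding. The graph and the sensing pattern are fixed and known at design time, and each link has a delay of one step. On every connected undirected network, a linear protocol with $O(\eta^{-1}\log 2m)$ numbers per message keeps the worst-case tracking gain of every agent within a factor $3+\eta$ of its gain under flooding. This holds even if inputs are sensed by several agents. On some networks, no differentiable protocol achieves a factor below $3-\eta$, even with $n^{c(\eta)}$ numbers per message. On strongly connected directed networks, the factor for differentiable protocols is unbounded. For Gaussian random-walk inputs read with independent noise on undirected networks, the constant three is also sharp in mean square, up to a polylogarithmic additive term. This last result covers all finite-bit protocols, including discontinuous and randomized ones.

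## A. Preliminaries

Agents are the vertices of a graph $\mathcal G$, and $d(j,i)$ is the length of a shortest path from $j$ to $i$. The graph is connected and undirected everywhere except in Theorem 3. We write $[M]\triangleq\{1,\dots,M\}$ and $x^+\triangleq\max\{x,0\}$, and $\operatorname{avg}$ denotes the uniform average over a finite set. Three classical facts are used.

*Hamming codes.* If $q\ge3$ and $q+1$ is a power of two, then there is a set of $2^q/(q+1)$ *codewords* in $\{\pm1\}^q$ such that every word is within Hamming distance one of exactly one codeword. Below, $q$ is always of this form.

*Warren's theorem* [1]. If $N\ge k$, then $N$ real polynomials of degree at most $d$ in $k$ variables realize at most $(4\mathrm e dN/k)^k$ sign vectors in $\{\pm1\}^N$.

*Duality.* The $\ell_1$ distance from $\mathbf 1$ to a subspace $V\subset\mathbb R^N$ equals $\max\{\langle v,\mathbf 1\rangle: v\perp V,\ \|v\|_\infty\le1\}$.

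## B. Problem Formulation

We use the active–passive framework of Yucelen [2], in discrete time and with time-varying inputs.

**Definition 1.** A *network* consists of a graph $\mathcal G$ on $n$ agents, nonempty sets of agents $S_1,\dots,S_m$, and weights $w_h>0$ that sum to one. The agents in $S_h$ read the exogenous input $c_h(t)\in\mathbb R$. An agent is *active* if it lies in some $S_h$, and *passive* otherwise. Input $h$ is *isolated* if $|S_h|=1$.

Agent $i$ holds an estimate $x_i(t)$. The average to be tracked and the tracking error are

$$
\epsilon(t)\triangleq\sum_h w_hc_h(t),\qquad \delta_i(t)\triangleq x_i(t)-\epsilon(t).
$$

Equal weights count every input once. Weights proportional to $|S_h|$ give the average computed in [2].

**Definition 2.** In a *protocol*, at each time $t=0,1,\dots$, every agent reads its inputs and receives the messages sent to it at time $t-1$. It then computes $x_i(t)$ and sends one message on each of its links. The estimate and the messages are functions of everything the agent has read and received. These functions may depend on the time, the agent, the link, and the whole network. The protocol has *bandwidth* $B$ if the messages lie in $\mathbb R^B$. It is *smooth* if the functions are differentiable.

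For example, the Euler discretization of the integral-action protocol of [2] is smooth and has bandwidth two. Bandwidth needs some such regularity to be meaningful, since one real number can otherwise encode all inputs. Section F removes regularity by counting bits.

**Definition 3.** Let $c_h(t)=0$ for $t<0$, and let $u_h(t)\triangleq c_h(t)-c_h(t-1)$. The *tracking gain* of agent $i$ is

$$
\gamma_i\triangleq\limsup_{t\to\infty}\gamma_i(t),\qquad
\gamma_i(t)\triangleq\sup_{0<\|u\|_\infty<\infty}\frac{|\delta_i(t)|}{\|u\|_\infty}.
$$

Without a bandwidth limit, the optimal gain is the mean distance from the inputs,

$$
\rho_i\triangleq\sum_h w_hd_h(i),\qquad d_h(i)\triangleq\min_{j\in S_h}d(j,i).
$$

Indeed, flooding has bandwidth $m$ and gives $x_i(t)=\sum_hw_hc_h(t-d_h(i))$, whose gain is $\rho_i$. Conversely, take $u_h(t-\tau)=1$ for $0\le\tau<d_h(i)$, with all other increments zero. At time $t$, agent $i$ cannot distinguish $u$ from $-u$, while $\epsilon(t)=\pm\rho_i$.

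Our question is how close to $\rho_i$ all agents can come *simultaneously* when messages are short. Time-varying inputs and more general graphs are the two directions left open in [2]. Later active–passive filters [3], [4] and the dynamic average consensus algorithms surveyed in [5] use short messages, and their errors are bounded in terms of closed-loop spectra or decay rates. The survey rejects flooding as unscalable and identifies propagation delay as the obstacle to perfect tracking. To our knowledge, the accuracy that scalability costs has not been determined.

The closest lower bounds concern a single aggregation. Hendrickx *et al.* [6] use a double-counting argument on a ten-vertex graph to show that scalar linear iterations can need one step more than the diameter to average exactly. Kuhn and Oshman [7] show that aggregation with short messages can be slow in unknown directed networks. Our lower bounds allow approximation, unlimited memory, polynomial bandwidth, and full knowledge of the network.

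The protocol we propose combines partial averages that arrive early with more complete ones that arrive later. Fix $\eta\in(0,1]$ and let $\theta_k\triangleq(1+\eta/3)^{-k}$. Let $K$ be the least integer with $\theta_K<\min_hw_h$, so that $K=O(\eta^{-1}\log 2m)$ for equal weights. For $k=0,\dots,K$, define

$$
\mu_i(r)\triangleq\sum_{h:\,d_h(i)>r}w_h,\qquad
R_k(i)\triangleq\min\{r\in\mathbb Z_{\ge0}:\mu_i(r)\le\theta_k\}.
$$

Each level $k=1,\dots,K$ consists of three parts.

*Centers.* Scan the agents in order of nondecreasing $R_k$. Declare $z$ a center if its closed ball of radius $R_k(z)$ is disjoint from the balls of the earlier centers. This is the Vitali selection, used in a similar way for the density nets of [8]. Let

$$
T_k(i)\triangleq\min_{z\text{ center}}\bigl(R_k(z)+d(z,i)\bigr).
$$

*Collection.* For each center $z$, take a breadth-first tree of its ball. Assign each input with $d_h(z)\le R_k(z)$ to one agent of the ball that reads it. Each agent $j$ of the ball computes

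$$
p_{k,j}(t)=\sum_{h\text{ assigned to }j}w_hc_h\bigl(t-R_k(z)+d(j,z)\bigr)+\sum_{j'\text{ child of }j}p_{k,j'}(t-1).\tag{1}
$$

*Distribution.* If $i$ is a center and $T_k(i)=R_k(i)$, let $y_{k,i}(t)=p_{k,i}(t)$. Otherwise, $i$ has a neighbor $j$ with $T_k(j)=T_k(i)-1$, namely the next agent on a shortest path to a minimizing center. In this case, let

$$
y_{k,i}(t)=y_{k,j}(t-1).\tag{2}
$$

Finally, with $\hat\epsilon_{k,i}(t)\triangleq y_{k,i}(t+T_k(i))$, the estimate is

$$
x_i(t)=\hat\epsilon_{K,i}\bigl(t-3R_K(i)\bigr)+\sum_{k=1}^{K-1}\Bigl[\hat\epsilon_{k,i}\bigl(t-3R_k(i)\bigr)-\hat\epsilon_{k,i}\bigl(t-3R_{k+1}(i)\bigr)\Bigr].\tag{3}
$$

## C. Convergence Analysis

By the selection rule, the ball of any agent $i$ meets the ball of a center $z$ with $R_k(z)\le R_k(i)$. Hence

$$
T_k(i)\le2R_k(z)+R_k(i)\le3R_k(i).
$$

Since $R_k(i)$ is nondecreasing in $k$, the estimate (3) is causal.

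Induction up the tree in (1), followed by induction on $T_k$ in (2), gives

$$
\hat\epsilon_{k,i}(t)=\sum_{h\in H_{k,i}}w_hc_h(t),\qquad t\ge0,
$$

where $H_{k,i}=\{h:d_h(z)\le R_k(z)\}$ for some center $z$. This holds for any initial contents of the agents' memories. The inputs outside $H_{k,i}$ have total weight at most $\theta_k$. In particular, $H_{K,i}$ contains every input.

Put $H_{0,i}\triangleq\emptyset$ and note that $R_0(i)=0$. Telescoping $\epsilon(t)$ over the times $t-3R_k(i)$ and comparing with (3), we obtain

$$
\delta_i(t)=-\sum_{k=0}^{K-1}\ \sum_{h\notin H_{k,i}}w_h\sum_{\tau=3R_k(i)}^{3R_{k+1}(i)-1}u_h(t-\tau),\qquad t\ge3R_K(i).\tag{4}
$$

For $R_k(i)\le r<R_{k+1}(i)$ we have $\mu_i(r)>\theta_{k+1}$. The absolute values of the coefficients in (4) therefore sum to at most

$$
3\sum_{k=0}^{K-1}\theta_k\bigl(R_{k+1}(i)-R_k(i)\bigr)\le(3+\eta)\sum_{r\ge0}\mu_i(r)=(3+\eta)\rho_i.\tag{5}
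$$

**Theorem 1.** On every connected undirected network, (1)–(3) is a linear time-invariant protocol of bandwidth $2K$, and $\gamma_i\le(3+\eta)\rho_i$ for every agent $i$. From time $3\max_hd_h(i)$ on, $x_i(t)$ does not depend on the initial memory contents. If all inputs are isolated, then there is also a linear time-invariant protocol of bandwidth one with $\gamma_i\le3\rho_i$ for every $i$.

*Proof.* The balls of the centers of one level are disjoint, so each agent transmits at most one $p$ and one $y$ per level. The gain bound follows from (4) and (5), and $R_K(i)=\max_hd_h(i)$.

For isolated inputs, we use the classical shortest-path tree of a median [9]. Let $z$ minimize $\rho_z$. Send partial sums up a breadth-first tree rooted at $z$, and send the total down. Then $x_i(t)=\sum_hw_hc_h(t-d_h(z)-d(z,i))$, whose gain is $\rho_z+d(z,i)$. Since the inputs are isolated, $d(z,i)\le d_h(z)+d_h(i)$ for every $h$. Averaging gives $d(z,i)\le\rho_z+\rho_i$, so $\gamma_i\le3\rho_i$. $\square$

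Note that a single center does not suffice for non-isolated inputs. If both ends of a path read the only input, then $\rho_i=0$ at both ends, and any center is far from one of them.

## D. Double-Counting Analysis

All of our lower bounds use one pattern of overlapping sets of inputs. Each receiver hears from sets that together contain every input, but short summaries of these sets do not let it correct for their overlap.

Given $\chi\in\{\pm1\}^{M\times M}$, let $Y\triangleq[M]\times\{\pm1\}$. For $\alpha\in[M]$, define $\chi_\alpha:Y\to\{\pm1\}$ by $\chi_\alpha(l,\pm1)\triangleq\pm\chi(\alpha,l)$. Each $\chi_\alpha$ takes both values equally often. Let

$$
H\triangleq Y^q,\qquad I\triangleq[M]^q,
$$

and let $E$ be the set of the $qM^{q-1}$ axis-parallel lines of $I$. To $h=(y_1,\dots,y_q)\in H$ and $a=(\alpha_1,\dots,\alpha_q)\in I$, associate the word

$$
\bigl(\chi_{\alpha_1}(y_1),\dots,\chi_{\alpha_q}(y_q)\bigr).
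$$

Let $C_a$ be the set of $h$ for which this word is a codeword. Let $P_{a,j}$ be the set of $h$ for which it becomes a codeword when its $j$th letter is flipped. Then $C_a,P_{a,1},\dots,P_{a,q}$ partition $H$ into $q+1$ parts of equal size. For the line $e$ through $a$ in direction $j$, define

$$
A_e\triangleq C_a\cup P_{a,j}.\tag{6}
$$

Membership in $A_e$ means that the letters other than the $j$th can be completed to a codeword. It therefore depends on neither $\alpha_j$ nor $y_j$. This has two consequences.

1. The set $A_e$ does not depend on the choice of $a\in e$.
2. It is a disjoint union of *fibers*, that is, copies of $Y$ along which only $y_j$ varies. Each fiber has a sign $\varsigma$, the completing letter, such that for every $a\in e$ the set $C_a$ meets the fiber in $\{\chi_{\alpha_j}=\varsigma\}$.

Thus the $q$ sets $A_e$ with $e\ni a$ cover $H$. Their common part $C_a$ is half of each of them, but only a fraction $1/(q+1)$ of $H$. The rule behind (6) is the Hamming-code strategy for Ebert's hat problem [10].

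We choose $\chi$ by counting sign patterns, as in [11].

**Lemma 1.** For every $q$ there is $\kappa>0$ such that, for every $M\ge1/\kappa$, some $\chi$ satisfies

$$
\Bigl|\sum_{\alpha\in[M]}\ \sum_{y:\,G(\alpha,y)>0}\chi_\alpha(y)\Bigr|\le\frac{M^2}{q^2}\tag{7}
$$

for all real $[M]\times Y$ matrices $G$ of rank at most $\kappa M$.

*Proof.* Choose $\kappa\le1/2$ with $4\kappa\ln(15/\kappa)\le1/(2q^4)$, and let $r=\lfloor\kappa M\rfloor$. The $2M^2$ entries of a matrix of rank at most $r$ are quadratic polynomials in the $3Mr$ entries of two factors. After $G$ is multiplied by a large positive number, no entry equals one, and $G(\alpha,y)>0$ exactly when $G(\alpha,y)-1>0$. By Warren's theorem, the number of possible sets $\{G>0\}$ is at most

$$
(15M/r)^{3Mr}\le\exp\bigl(3\kappa\ln(15/\kappa)M^2\bigr).
$$

Fix one such set and take $\chi$ uniformly at random. The sum in (7) is a combination of $M^2$ independent signs with coefficients in $\{-1,0,1\}$. By Hoeffding's inequality, (7) fails with probability at most $2\exp(-M^2/(2q^4))$. The total failure probability is at most $2\exp(-\kappa\ln(15/\kappa)M^2)<1$. $\square$

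**Lemma 2.** Let $\chi$ be as in Lemma 1. For each $e\in E$, let $V_e\subset\mathbb R^H$ be a space of functions that vanish outside $A_e$, with $\dim V_e\le\kappa M-1$. Then there are functions $v_a:H\to[-1,1]$, $a\in I$, such that $v_a\perp V_e$ whenever $a\in e$, and

$$
\operatorname{avg}_{a,h}v_a(h)\ge\frac{(q-1)^2}{q(q+1)}\ge1-\frac3q.
$$

*Proof.* Let $f_a$ be a point of $\sum_{e\ni a}V_e$ nearest to $\mathbf 1$ in $\ell_1$. Write $f_a=\sum_{j=1}^qf_{a,j}$, where $f_{a,j}$ lies in the space of the line through $a$ in direction $j$.

Fix a line $e$ in direction $j$ and a fiber of $A_e$, with sign $\varsigma$. Index the points $a\in e$ by $\alpha=\alpha_j$, and let $G_\alpha$ be the restriction of $1-f_{a,j}$ to the fiber. Define

$$
k_\alpha\triangleq\max_{\vartheta\in\mathbb R}\ \sum_{y:\,G_\alpha(y)>\vartheta}\varsigma\chi_\alpha(y)\ \ge0,
$$

with maximizer $\vartheta_\alpha$. The matrix $G_\alpha(y)-\vartheta_\alpha$ has rank at most $\dim V_e+1$. Hence (7) gives $\operatorname{avg}_\alpha k_\alpha\le M/q^2$.

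From the $M$ points of the fiber that lie in $C_a$, discard $k_\alpha$ points with the largest values of $G_\alpha$. By the definition of $k_\alpha$, for every $\vartheta$, the number of remaining points with $G_\alpha>\vartheta$ is at most the number of such points in the other half of the fiber. That half lies in $P_{a,j}$.

Integrate this comparison over $\vartheta>0$ and sum over the fibers. With $Z_{a,j}$ denoting the set of all discarded points, we get

$$
\sum_{C_a\setminus Z_{a,j}}(1-f_{a,j})^+\le\sum_{P_{a,j}}(1-f_{a,j})^+\le\sum_{P_{a,j}}|1-f_a|.\tag{8}
$$

The last step uses that $f_a=f_{a,j}$ on $P_{a,j}$, by (6). We also have $\operatorname{avg}_a|Z_{a,j}|/|C_a|\le1/q^2$.

Next, the identity $q-1=\sum_j(1-f_{a,j})-(1-f_a)$ holds at every point. Summing it over $C_a'\triangleq C_a\setminus\bigcup_jZ_{a,j}$ and using (8) gives

$$
(q-1)|C_a'|\le\sum_j\sum_{P_{a,j}}|1-f_a|+\sum_{C_a}|1-f_a|=\|\mathbf 1-f_a\|_1.
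$$

Since $\operatorname{avg}_a|C_a'|\ge(1-1/q)|H|/(q+1)$, duality completes the proof. $\square$

## E. Optimality Analysis

In this section the inputs are isolated and have equal weights. Overlaps now arise because an input can reach an agent along several paths.

We first reduce smooth protocols to linear ones, in the spirit of [12]. Differentiating all functions of a smooth protocol along its zero-input run gives a linear protocol of the same bandwidth. Fix $t$ and $\tau\le t$. When $u(t-\tau)=v$ and all other increments vanish, write the output $x_i(t)$ of the linear protocol as $\operatorname{avg}_hf_{i,\tau}(h)v(h)$. If $\gamma_i(t)$ is finite, then $\delta_i(t)$ vanishes at $u=0$, and its derivative there has induced norm at most $\gamma_i(t)$. By the chain rule,

$$
\gamma_i(t)\ge\sum_{\tau=0}^t\operatorname{avg}_h|1-f_{i,\tau}(h)|.\tag{9}
$$

A *timed walk* is a walk whose links are assigned strictly increasing times in $[t-\tau,t-1]$. Repeated substitution in the linear protocol writes $f_{i,\tau}(h)$ as a sum over the timed walks from the reader of $h$ to $i$. The weight of each walk is a product of coefficient matrices. At any timed link, this product splits into a row vector determined by the walk from that link on, and a column vector in $\mathbb R^B$ determined by the walk up to that link.

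*The network.* Fix integers $L\ge16$, $q\ge3L^2$, and $B\ge L$, and let $\Lambda\triangleq(L+1)B+L$. For $\ell=L,L-1,\dots,1$, take a copy $(H_\ell,I_\ell,E_\ell)$ of the pattern of Lemma 2 with

$$
M_\ell\triangleq\Bigl\lceil\frac{b_\ell+1}{\kappa}\Bigr\rceil,\qquad
b_\ell\triangleq3\Lambda Bq^L\prod_{j>\ell}|E_j||H_j|^2.\tag{10}
$$

From here on, $h$, $e$, and $a$ are $L$-tuples with entries $h_\ell\in H_\ell$, $e_\ell\in E_\ell$, and $a_\ell\in I_\ell$. Every triple with $h_\ell\in A_{e_\ell}$ and $a_\ell\in e_\ell$ for all $\ell$ defines a *route* through layers $0,\dots,L+1$. Its nodes are:

- in layer $0$, the *source* $h$;
- in layer $\ell\in[L]$, the *gate* $(e;\,a_1,\dots,a_{\ell-1};\,h_{\ell+1},\dots,h_L)$;
- in layer $L+1$, the *sink* $a$.

Nodes of one layer with equal labels are identified. Each source is an active agent with its own input, and each sink is a passive agent. Each gate consists of a lower and an upper passive agent, joined by a single *gate link*. Two nodes that are consecutive on some route are joined by one path of length $B$ through new passive agents. Paths enter a gate at its lower agent and leave from its upper agent.

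Every source and every sink lie on a common route. Hence the network is connected, and $\rho_a=\Lambda$ for every sink $a$. By (10), the number of agents is at most $B^{C}$, with $C$ depending only on $L$ and $q$. Note that two joined nodes agree on all labels that both of them carry.

A walk from a source has *index* $\ell$ if $\ell-1$ is the highest layer it visits up to its last visit to layer $0$.

**Lemma 3.** A walk of length less than $\Lambda+2LB$ from a source to a sink $a$ has an index $\ell\in[L]$. Its last crossing of a gate link of layer $\ell$ is upward and precedes every visit to a sink. The gate of this crossing carries the labels $a_1,\dots,a_{\ell-1}$ of $a$, and its line $e_\ell$ contains $a_\ell$.

*Proof.* The walk is shorter than $3\Lambda$, so its last visit to a source precedes its first visit to a sink. These two visits split it into three parts. Let $\ell'$ be the lowest layer visited by the third part. The three lengths are at least $2(\ell-1)B$, $\Lambda$, and $2(L+1-\ell')B$. The bound on their sum gives $\ell<\ell'\le L+1$.

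Thus all crossings of gate links of layer $\ell$ lie in the middle part, and the last one is upward. From then on, the walk visits only layers $\ell$ and above, which all carry the labels $a_1,\dots,a_{\ell-1}$.

Between its endpoints, the middle part visits no source or sink, so its gates share one tuple $e$. The $\ell$th label of the first sink visited therefore lies in $e_\ell$. The third part preserves this label, because it visits only layers above $\ell$. $\square$

Fix $\tau<\Lambda+2LB$ and $t\ge\tau$. For a gate $g$ of layer $\ell$ and a time $s$, consider the timed walks from source $h$ that have index $\ell$, visit no sink, and end by crossing the link of $g$ upward at time $s$. Let $\Psi_{g,s}(h)\in\mathbb R^B$ be the sum of their column vectors. Such a walk preserves $h_\ell$ until its last visit to a source, and afterwards it preserves $e$. Hence

$$
\Psi_{g,s}(h)=0\quad\text{unless}\quad h_\ell\in A_{e_\ell(g)}.\tag{11}
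$$

Cutting each timed walk to a sink $a$ at the crossing in Lemma 3 gives

$$
f_{a,\tau}(h)=\sum_{\ell=1}^L\sum_{g,s}\Theta_{a,g,s}\Psi_{g,s}(h).\tag{12}
$$

Here $g$ ranges over the gates of layer $\ell$ that carry $a_1,\dots,a_{\ell-1}$ and satisfy $a_\ell\in e_\ell(g)$. The row vector $\Theta_{a,g,s}$ sums over the timed continuations to $a$ that use no further gate link of layer $\ell$. Such a continuation cannot return to a source, so it does not change the index. Every timed walk is therefore counted exactly once in (12).

We now construct functions $v_\ell:H_\ell\to[-1,1]$ successively, with $v_\ell$ depending on the sink only through $a_1,\dots,a_\ell$. Fix $a_1,\dots,a_{\ell-1}$, and with them $v_1,\dots,v_{\ell-1}$. For each line $e_\ell\in E_\ell$, let $V_{e_\ell}$ be spanned by the $B$ components of the functions

$$
h_\ell\mapsto\sum_{h_1,\dots,h_{\ell-1}}v_1(h_1)\cdots v_{\ell-1}(h_{\ell-1})\,\Psi_{g,s}(h_1,\dots,h_L).
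$$

The span runs over all values of $h_{\ell+1},\dots,h_L$, all times $s\in[t-\tau,t-1]$, and all gates $g$ of layer $\ell$ that carry $e_\ell$ and $a_1,\dots,a_{\ell-1}$. There are at most $q^{\ell-1}\prod_{j>\ell}|E_j||H_j|$ such gates and fewer than $3\Lambda$ times, so $\dim V_{e_\ell}\le b_\ell$. By (10) and (11), Lemma 2 applies. Let $v_\ell$ be the function that it provides for $a_\ell$.

The product $v(h)\triangleq\prod_\ell v_\ell(h_\ell)$ is bounded by one in absolute value and is orthogonal to every term of (12). Write $\bar v_\ell\in[-1,1]$ for the mean of $v_\ell$. Since $1-xy\le(1-x)+(1-y)$ for $x,y\le1$, we obtain

$$
\operatorname{avg}_h|1-f_{a,\tau}(h)|\ge\operatorname{avg}_hv(h)=\prod_\ell\bar v_\ell\ge1-\sum_\ell(1-\bar v_\ell).
$$

By Lemma 2, the average of the right side over the sinks is at least $1-3L/q\ge1-1/L$. Substitute this into (9) for every $\tau<\Lambda+2LB$, and use $\Lambda\le(L+2)B$. The result is

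$$
\operatorname{avg}_a\gamma_a\ge\Bigl(1-\frac1L\Bigr)(\Lambda+2LB)\ge\Bigl(3-\frac7L\Bigr)\Lambda.\tag{13}
$$

The next theorem shows that the constant in Theorem 1 cannot be lowered, even for classical dynamic average consensus on graphs of bounded degree.

**Theorem 2.** For every $\eta\in(0,1]$ there are $C$ and $B_0$ with the following property. For every $B\ge B_0$, there is a connected undirected network with $n\le B^C$ agents, maximum degree three, one isolated input per agent, and equal weights, on which every smooth protocol of bandwidth at most $B$ has

$$
\gamma_i\ge(3-\eta)\rho_i>0\quad\text{for some agent }i.
$$

*Proof.* Take the network above with $L=\lceil16/\eta\rceil$, and let $n_0$ be its number of agents. Replace every agent of a source, gate, or sink by a balanced binary tree, and attach its links to distinct leaves. Use identical trees with $2Ln_0^2$ leaves for the sources, and trees with $n_0$ leaves otherwise. Give every agent its own input. The new network has maximum degree three and size polynomial in $B$. The source trees contain a fraction $\beta\ge1-1/L$ of its agents.

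The trees lengthen each route by $O(\log B)$, with a constant depending on $L$. Let $\Lambda'=(1+1/L)\Lambda$. For large $B$, the root $i$ of a sink tree is within distance $\Lambda'$ of every agent of a source tree. Every agent is within $\Lambda'$ of some source tree, and hence within $2\Lambda'$ of $i$. Therefore $\rho_i\le(1+1/L)^2\Lambda$.

Given a smooth protocol on the new network, let each agent of the old network simulate its tree. All agents in the tree of source $h$ are fed $c_h$, and all other agents are fed zero. The simulated average is $\beta\epsilon(t)$, so each sink reports the estimate of its root divided by $\beta$. This is a smooth protocol of the same bandwidth on the old network. By (13), some root $i$ satisfies

$$
\frac{\gamma_i}{\rho_i}\ge\frac{\beta(3-7/L)}{(1+1/L)^2}\ge3-\frac{16}L.\qquad\square
$$

Theorem 1 uses links in both directions. Without them, no constant factor is possible.

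**Theorem 3.** For all positive integers $B$ and $N$, there is a strongly connected directed network with $O(B^3N^3)$ agents, isolated inputs, and equal weights, on which every smooth protocol of bandwidth $B$ has an agent with $\rho_i=3$ and $\gamma_i\ge N/3$.

*Proof.* Take one copy of the pattern of Lemma 2, with $q=3$ and $M=\lceil(BN+1)/\kappa\rceil$. Create an active source for each $h\in H$, a passive sink for each $a\in I$, and a link $e^-\to e^+$ between two passive agents for each line $e$. Add links $h\to e^-$ for $h\in A_e$ and $e^+\to a$ for $a\in e$. Finally, add a directed path of $N$ passive agents, with a link from every sink to its first agent and from its last agent to every source.

This network is strongly connected, and $\rho_a=3$ for every sink. A walk of length at most $N$ from a source to a sink cannot use the return path. Hence, for $\tau\le N$, the function $f_{a,\tau}$ lies in $\sum_{e\ni a}V_e$. Here $V_e$ is spanned by the at most $BN$ linear forms in $u(t-\tau)$ that are sent over $e^-\to e^+$ before time $t$, and these forms are supported on $A_e$. Lemma 2 gives $\operatorname{avg}_{a,h}|1-f_{a,\tau}(h)|\ge1/3$. Summing over $\tau$ in (9) proves the claim. $\square$

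## F. Mean-Square Analysis

We now show that the factor three also appears without any regularity assumption. Let the weights be equal, and fix $\nu\in(0,1]$. Agent $j\in S_h$ reads

$$
c_h(t)+\nu\xi_{j,h}(t),
$$

where all $u_h(t)$ and $\xi_{j,h}(t)$, $t\ge0$, are independent standard Gaussian variables.

A *$B$-bit protocol* has messages in $\{0,1\}^B$ and uses arbitrary measurable functions. It may also use shared random numbers that are independent of $u$ and $\xi$. Define

$$
J_i\triangleq\limsup_{t\to\infty}\,m\,\mathbb E\,\delta_i(t)^2.
$$

Every protocol has $J_i\ge\rho_i$, because $m\rho_i$ independent increments have not yet reached agent $i$. Flooding gives $J_i\le\rho_i+\nu^2$.

**Theorem 4.** Let $\eta\in(0,1]$. In this Gaussian model, the following statements hold.

i) On every connected undirected network, a deterministic protocol with $O(K\log(2m/\nu))$ bits per message, where $K=O(\eta^{-1}\log2m)$, achieves

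$$
\sqrt{J_i}\le\sqrt{(3+\eta)\rho_i}+6K\nu\quad\text{for every agent }i.
$$

ii) There is $C=C(\eta)$ such that, for every integer $B\ge6/\eta$, some connected undirected network with non-isolated inputs and $n+m\le(B/\nu)^C$ has the following property. Under every $B$-bit protocol, some agent has $\rho_i=B+1$ and

$$
J_i\ge(3-\eta)\rho_i.
$$

*Proof of i).* With exact readings, (4) and (5) show that $-m\delta_i(t)$ is a sum of at most $(3+\eta)m\rho_i$ distinct increments. Hence $J_i\le(3+\eta)\rho_i$ in that case.

We quantize each reading as follows, omitting the indices $j$ and $h$. Let $r(t)$ be the reading rounded to $\nu\mathbb Z$. Let $\Gamma$ be the least multiple of $\nu$ that is at least $10+2\ln(1/\nu)$. Starting from $r(-1)=\hat c(-1)=0$, let $\hat c(t)$ be the point of $[\hat c(t-1)-\Gamma,\hat c(t-1)+\Gamma]$ nearest to $r(t)$. The lag $\lambda(t)\triangleq|r(t)-\hat c(t)|$ satisfies

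$$
\lambda(t)\le\bigl(\lambda(t-1)+X_t-\Gamma\bigr)^+,\qquad
X_t\triangleq|u(t)|+|\xi(t)|+|\xi(t-1)|+1,
$$

with $\xi(-1)=0$. So $\lambda(t)$ is at most the largest sum of $X_s-\Gamma$ over the last $k$ steps, $k\ge0$. The exponential of a sum of $k\ge1$ consecutive $X_s$ has expectation at most $(2\mathrm e^{1/2})^k(2\mathrm e^2)^{k+1}\mathrm e^k\le\mathrm e^{8k}$. Therefore

$$
\mathbb E\lambda(t)^2\le2\,\mathbb E\bigl(\mathrm e^{\lambda(t)}-1\bigr)\le2\sum_{k\ge1}\mathrm e^{(8-\Gamma)k}\le\nu^2.
$$

It follows that $\hat c(t)-c(t)$ has root mean square at most $3\nu$. These errors have mean zero by symmetry, and they are independent for different inputs.

Run (1)–(3) from rest on the quantized readings. Every transmitted variable is a multiple of $\nu/m$ and changes by at most $\Gamma$ per step. Its increments can thus be sent exactly with $O(\log(2m/\nu))$ bits. Each of the $2K-1$ terms of (3) is perturbed by at most $3\nu/\sqrt m$ in root mean square. The triangle inequality proves i).

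*Proof of ii).* Let $q\ge54/\eta$ and $W\triangleq3B$. Let $M$ be the least power of two with $M\ge2q^3BW^3/\nu^2$. Use the pattern (6), this time with a Hadamard matrix $\chi$.

The inputs are indexed by $H$. Each line $e$ is an active agent that reads the inputs in $A_e$ and has a single link, to a passive agent of its own. From that agent, a path of length $B$ through new passive agents leads to each passive sink $a\in e$. The network is connected, has the stated size, and has $\rho_a=B+1$. Distinct active agents are at distance at least $2B+2$, and $d(e,a)\ge3B+1$ if $a\notin e$.

Fix $t\ge W$. Let $\mathcal F$ be generated by the protocol's random numbers and by all increments and noises up to time $t-W$. Let $\phi_e$ be the list of messages sent by $e$ at times in $(t-W,t-B-1]$. It has at most $BW$ bits. The distances above imply two facts.

1. The list $\phi_e$ is determined by $\mathcal F$ and the readings of $e$ in $(t-W,t]$.
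2. The estimate $x_a(t)$ is measurable with respect to the σ-field $\mathcal O_a$ generated by $\mathcal F$ and the $q$ lists $\phi_e$, $e\ni a$.

Let $\sigma_a\in\mathbb R^H$ equal $-1$ on $C_a$ and $1$ elsewhere, and define

$$
U\triangleq c(t)-c(t-W),\qquad\zeta_e\triangleq\sum_{k=1}^Wk\,\xi_e(t-W+k),
$$

where $\xi_e$ is the noise vector of agent $e$, extended by zero outside $A_e$. Consider the centered Gaussian variable

$$
\langle\sigma_a,U\rangle-\nu^{-1}\sum_{e\ni a}\langle\sigma_a,\zeta_e\rangle.
$$

Its covariance with the reading of input $h$ by an agent $e\ni a$ at time $t-W+k$ is $k\sigma_a(h)-k\sigma_a(h)=0$. It is also uncorrelated with all increments and noises up to time $t-W$. It is therefore independent of $\mathcal O_a$.

Given $\mathcal F$ and $u$, the pairs $(\zeta_e,\phi_e)$ are independent. With $\hat\zeta_e\triangleq\mathbb E[\zeta_e\mid\mathcal F,u,\phi_e]$, which does not depend on the sink, the tower property gives

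$$
\mathbb E[\langle\sigma_a,U\rangle\mid\mathcal O_a]=\nu^{-1}\sum_{e\ni a}\mathbb E[\langle\sigma_a,\hat\zeta_e\rangle\mid\mathcal O_a].\tag{14}
$$

Next we use a standard inequality from distributed estimation; see [13]. Suppose that $\zeta$ has independent $N(0,s^2)$ entries and has conditional mean $b$ on an event of probability $\pi$. Jensen's inequality for $\exp(\langle b,\zeta\rangle/s^2)$ gives $\|b\|_2^2\le2s^2\ln(1/\pi)$. Apply this conditionally on $\mathcal F$ and $u$ to each value of $\phi_e$. Here $s^2\le W^3$, and the entropy of $\phi_e$ is at most $BW$. Hence $\mathbb E\|\hat\zeta_e\|_2^2\le2BW^4$.

On each fiber of $A_e$ we have $\sigma_a=-\varsigma\chi_{\alpha_j}$. Since $\chi$ is a Hadamard matrix, the restrictions of the $M$ vectors $\sigma_a$, $a\in e$, to $A_e$ are orthogonal. Their squared norms are at most $m$, so Bessel's inequality gives

$$
\operatorname{avg}_{a\in e}\mathbb E\langle\sigma_a,\hat\zeta_e\rangle^2\le2BW^4m/M.
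$$

Write $\|Z_a\|_*\triangleq(\operatorname{avg}_a\mathbb EZ_a^2)^{1/2}$. By (14), the triangle inequality over the $q$ directions, and the choice of $M$,

$$
\bigl\|\mathbb E[\langle\sigma_a,U\rangle\mid\mathcal O_a]\bigr\|_*\le\frac q\nu\sqrt{\frac{2BW^4m}M}\le\sqrt{\frac{Wm}q}.
$$

The variable $\langle\mathbf 1-\sigma_a,U\rangle$ has variance $4W|C_a|\le4Wm/q$. Therefore

$$
\bigl\|\mathbb E[\langle\mathbf 1,U\rangle\mid\mathcal O_a]\bigr\|_*^2\le9Wm/q.
$$

Finally, $\epsilon(t)=\epsilon(t-W)+\langle\mathbf 1,U\rangle/m$, where the first term is $\mathcal F$-measurable and $\langle\mathbf 1,U\rangle$ has variance $Wm$. No $\mathcal O_a$-measurable estimate improves on the conditional mean, so

$$
\operatorname{avg}_a\,m\,\mathbb E\,\delta_a(t)^2\ge\Bigl(1-\frac9q\Bigr)3B\ge(3-\eta)(B+1).
$$

This holds for every $t\ge W$, which proves ii). $\square$

Note that $K=O(\log(B/\nu))$ on the networks in ii). For fixed $\eta$ and $\nu$, the additive term in i) is therefore negligible at the sinks as $B\to\infty$, and the two bounds meet at the constant three.

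## G. Concluding Remarks

On fixed, known, undirected active–passive networks, short messages cost a factor of three relative to flooding. This constant is sharp for the worst-case gain of smooth protocols, and for the mean-square error of arbitrary finite-bit protocols in the noisy Gaussian model. On directed networks, the cost for smooth protocols is unbounded.

Three questions remain open here. We do not know whether the logarithmic bandwidth in Theorem 1 is necessary for non-isolated inputs. We also do not know whether Theorem 4 ii) holds for isolated inputs or noiseless readings. Finally, our protocols are designed from the graph and the sensing pattern, and the best factor when agents change roles unpredictably is still to be determined.
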